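# Undecidability And Hardness Of Continuous Linear Programming With Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous linear program optimizes over a family of linear inequality systems that are indexed by time and linked through accumulated stocks. We study such programs with constant rational coefficients, bounded controls and a finite horizon, in which idling is strictly feasible at positive times. Whether the optimal value reaches a given rational number is undecidable. This holds for one fixed continuous-time von Neumann economy over one unit of time, with only the endowment as input. Approximating the value to within $\varepsilon$, given in binary, is PSPACE-complete. For separated programs, approximation remains PSPACE-complete, and the exact problem is decidable but EXP-hard, so it has no polynomial-time algorithm. The last two lower bounds also hold for minimizing holding costs in a two-layer fluid network.

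## 1 Introduction

A *continuous linear program* with constant coefficients is the problem

$$
\begin{array}{lll}
CLP: & V=\max & \displaystyle\int_0^T (c+tg)^Tu(t)\,dt\\
& s.\,t. & Hu(t)+GU(t)\le a+td,\\
&& 0\le u(t)\le Re \qquad\text{for almost all } t\in[0,T],
\end{array}
$$

where the control $u$ is measurable and $U(t)=\int_0^t u$. (See Bellman [4] and Anderson and Nash [1].) The basic example is the planning problem of a von Neumann economy with input matrix $A$, output matrix $B$ and endowment $\omega$:

$$
VN:\qquad \max\int_0^T c^Tu(t)\,dt\quad s.\,t.\quad Au(t)\le\omega+BU(t),\quad u(t)\ge0 .
$$

Here $Au$ is the equipment occupied by the processes, and $Bu$ is the rate at which they make new equipment.

For $\alpha>0$, the balanced path $u(t)=e^{\alpha t}x$ is feasible from $\omega=Ax$ exactly when $Bx\ge\alpha Ax$. Finding the largest such $\alpha$ is von Neumann's expansion problem. Tan and Freund [23] solved it by tracing the analytic centers of a parametric system of inequalities. Their iteration count is proportional to $\log(1/\varepsilon)$, with a data-dependent factor. Polynomial bounds were given by Ye [25] and, for general fractional problems, by Nemirovski [18].

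The expansion problem describes only the steady state. To plan from a given endowment, one must trace a parametric system whose parameter is time. In this paper we ask whether any method can do for this problem what path following does for linear programming and balanced growth. We show that no exact algorithm exists, and that a polynomial dependence on $\log(1/\varepsilon)$ would imply P = PSPACE.

Most algorithmic work concerns the *separated* programs defined below. They have piecewise constant optimal controls (Pullan [20]) and finite simplex-type algorithms (Weiss [24], Shindin and Weiss [22]). Fleischer and Sethuraman [11] approximate a class of them in time polynomial in $1/\varepsilon$. NP-hardness is known for related problems of flows over time [8,15] and for linear programs with one parameter in the matrix [6]. We know of no earlier lower bound beyond NP-hardness for the problems studied here. Such bounds were known for other models: stochastic queueing networks [19], Markov decision processes with an exponential number of discrete steps [2], and linear systems with nonconvex control sets [10].

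Our proofs use several known ideas:

- parametric linear programs with exponentially many breakpoints [13,17], and the folding construction of Ben-Tal and Nemirovski [5];
- a clock and a Boolean circuit built into a linear program, as in Fearnley and Savani [9];
- the permutation programs of Barrington [3] and Cai and Furst [7];
- lifting admissible points onto a parabola, as in Matsui [16] and Monniaux [14];
- Fuller's chattering control [12].

The main step is to make a program with constant data follow a prescribed schedule of exponentially many, or infinitely many, periods within a finite horizon.

### Notation

The vector of ones is $e$, and $M_i$ is the $i$-th row of a matrix $M$. We write $M^+$ and $M^-$ for the entrywise positive and negative parts. The binary size of the input is $L$. The symbol $\Lambda$ denotes a number $2^{\mathrm{poly}(L)}$ that is computable in polynomial time and may increase from one occurrence to the next.

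### Assumptions

**Assumption 1.** All data, including $T>0$ and $R>0$, are rational and given in binary.

**Assumption 2.** $a\ge0$, $d\ge0$ and $a+d>0$.

Thus $u=0$ is feasible, and the maximum is attained by weak-\* compactness. We consider three subclasses.

1. A *von Neumann economy* is a problem $VN$ with $A,B,c\ge0$ and $\omega>0$, in which $A$ has no zero column and $B$ has no zero row. These are the conditions on $(A,B)$ used in [23]. In our hard instances the bound $u\le Re$ is redundant.
2. A program is *separated* if every row is either a capacity constraint ($G_i=0$, $d_i=0$) or a stock constraint ($H_i=0$).
3. In a *two-layer fluid network*, each station has one buffer, an initial content, a constant arrival rate and a maximal service rate. Fixed fractions of the output of each first-layer station join the second-layer buffers, and all other output leaves. One chooses service rates to minimize $\int_0^T h^Tq(t)\,dt$, where $q\ge 0$ is the vector of buffer contents and $h\ge0$. This is a separated program, and we take $V$ to be minus the least cost.

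Section 2 states the main results and gives the polynomial-space algorithm. Section 3 applies a common construction to the three subclasses. Section 4 proves the main theorems, and the Appendix lists the known results that we use.

## 2 Main Results

**Theorem 2.1 (Undecidability).** *There are a von Neumann economy $(A,B,c)$ and a rational $\gamma$ such that, with $T=1$, no algorithm decides for a given rational endowment $\omega>0$ whether $V\ge\gamma$.*

**Theorem 2.2 (Approximation).** *Under Assumptions 1 and 2, given a rational $\varepsilon>0$ in binary, a number within $\varepsilon$ of $V$ can be computed in polynomial space. Given also a rational $\gamma$, it is PSPACE-hard to distinguish $V\ge\gamma$ from $V\le\gamma-\varepsilon$. Hardness holds for von Neumann economies, for separated programs with ten stock constraints, and for two-layer fluid networks.*

**Theorem 2.3 (Exact Solution of Separated Programs).** *For separated programs satisfying Assumptions 1 and 2, it is decidable whether $V\ge\gamma$. This problem is EXP-hard, both with twelve stock constraints and for two-layer fluid networks. Hence it has no polynomial-time algorithm.*

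**Remark:** The last conclusion follows from the time hierarchy theorem and needs no conjecture. The hardness in Theorem 2.2 uses an exponentially small $\varepsilon$, so it is consistent with approximation schemes such as [11]. We do not determine the precise complexity class of the problem in Theorem 2.3.

### 2.1 A Polynomial-Space Algorithm

The following algorithm is nondeterministic.

**Algorithm GRID**

**INPUT:** the data of $CLP$, an integer $N$, a tolerance $\delta$ and a target $\gamma$.

**INITIALIZATION:** Set $U=0$ and $z=0$.

**ITERATION:** For $j=0,\dots,N-1$, with $t_j=jT/N$:

- **Step 1.** Guess a vector $u$ with entries in $\{0,R/N,2R/N,\dots,R\}$.
- **Step 2.** Reject unless $Hu+GU\le a+t_jd+\delta e$.
- **Step 3.** Add $(T/N)u$ to $U$, and add $\int_{t_j}^{t_{j+1}}(c+tg)^Tu\,dt$ to $z$.

Accept if $z\ge\gamma$ at the end.

**Lemma 2.1.** *Under Assumptions 1 and 2, $V$ can be approximated to within $\varepsilon$ in polynomial space.*

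**Proof:** Average a feasible control over each step and round it to the grid. The resulting control passes Step 2 with $\delta=\Lambda/N$, and its objective differs by at most $\Lambda/N$.

Conversely, a grid control $u$ that passes Step 2 violates the constraints by at most $\delta'=\Lambda/N$ at every time. For $0<\tau<\min\{1,T\}$, let $\hat u(t)=(1-\tau)u(t-\tau)$ if $t\ge\tau$, and $\hat u(t)=0$ otherwise. For $t\ge\tau$ we have

$$H\hat u+G\hat U\le(1-\tau)(a+td)+\delta'e,\qquad \tau(a+td)\ge\tau^2(a+d).$$

So $\hat u$ is feasible if $\delta'\le\tau^2\min_i(a_i+d_i)$. Its objective differs from that of $u$ by at most $\Lambda\tau$.

Choose $\tau$ and then $N$, both of polynomial size, so that the best grid objective is within $\varepsilon/2$ of $V$. Algorithm GRID then uses polynomial space. Savitch's theorem and bisection on $\gamma$ complete the proof. *Q.E.D.*

### 2.2 A Parametric Clock

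The lower bounds pass through von Neumann models in discrete time. A *scheduled model* with $k$ goods consists of:

- nonnegative rational matrices $\tilde A,\tilde B$ with $k$ rows, whose columns (the *processes*) each sum to one;
- a rational probability vector $\tilde\omega$;
- nonempty sets $P_1,\dots,P_N$ of available processes, where $N=2^n$.

The sets are given by a Boolean circuit that computes $P_j$ from the $n$ bits of $j-1$. A *$\delta$-plan* is a sequence of probability vectors $\lambda^j$, supported on $P_j$, such that

$$\|\tilde A\lambda^1-\tilde\omega\|_1\le\delta,\qquad \|\tilde A\lambda^{j+1}-\tilde B\lambda^j\|_1\le\delta\quad(1\le j<N).$$

A *plan* is a $0$-plan. Infinite plans, for an infinite sequence of sets $P_j$, are defined in the same way.

The next theorem replaces the schedule by one fixed polytope and an objective that is affine in time. Write $m_j=j-\frac12$.

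**Theorem 2.4 (Clock Theorem).** *From a scheduled model one can construct, in polynomial time, a polytope $\Omega=\{u\ge0\mid Du=b\}\subset[0,1]^J$ with $D>0$ and $b>0$ entrywise, an objective $c(t)=c+tg$, a matrix $S$ with $2k$ rows, and a vector $\sigma\ge0$, with the following properties.*

*(i) For $t\in(j-1,j)$, the maximizers of $c(t)^Tu$ over $\Omega$ form a face $F_j$ that does not depend on $t$. On $F_j$ we have $g^Tu=2m_j$ and $c^Tu=-m_j^2$. So the maximum is $v(t)=t^2-(t-m_j)^2$.*

*(ii) There is a continuous $\pi(t)$, affine on each $[j-1,j]$, with $\|\pi(t)\|_\infty\le\Lambda$, $b^T\pi(t)=v(t)$ and $r(t):=D^T\pi(t)-c(t)\ge0$. Hence, for every $u$,*

$$c(t)^Tu=v(t)-r(t)^Tu+\pi(t)^T(Du-b).\tag{1}$$

*(iii) If the model has a plan, there is a control with $u(t)\in F_j$ on each $(j-1,j)$ and $SU(t)\le\sigma$ on $[0,N]$. We call such a control faithful.*

*(iv) On $[j-1,j]$, let $\bar r(t)=2\,\mathrm{dist}(t,\mathbf Z)\,r(m_j)$, so that $\bar r\le r$. Suppose that $0\le u\le Re$ with $R\ge1$, that $\varepsilon\ge0$, and that*

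$$\|DU(t)-tb\|_\infty\le\varepsilon\ \text{ and }\ SU(t)\le\sigma+\varepsilon e\ \text{ for all } t,\qquad\int_0^N\bar r^Tu\,dt\le\varepsilon .$$

*Then the model has a $\Lambda R\sqrt\varepsilon$-plan.*

The proof is in Section 4.1.

## 3 Applications

We say that a program, together with a rational $\gamma$, *represents* a scheduled model if:

- $V\le\gamma$;
- $V=\gamma$ whenever the model has a plan;
- for $0\le\varepsilon\le1$, the inequality $V\ge\gamma-\varepsilon$ implies that the model has a $\Lambda\varepsilon^{1/4}$-plan.

In particular, $V=\gamma$ if and only if there is a plan. We construct a representation in each of the three subclasses in polynomial time, always with $T=N$.

We shall use the following elementary bound. If $X$ is $\Lambda$-Lipschitz on $[0,N]$ and $\int X^+\le\varepsilon\le1$, then

$$X(t)\le\Lambda\sqrt\varepsilon\quad\text{for all }t.\tag{2}$$

### 3.1 Separated Programs

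**Theorem 3.1.** *A scheduled model with $k$ goods can be represented by a separated program with $2k$ stock constraints.*

**Proof:** Take $M\ge1+\max_t\|\pi(t)\|_\infty$, and maximize $\int_0^N(c(t)+MD^Te)^Tu\,dt$ subject to

$$u\ge0,\qquad Du\le b,\qquad (S+eD_1)U(t)\le\sigma+tb_1e .$$

Assumption 2 holds, and $Du\le b$ implies $u\le\Lambda e$. Let $\gamma=N^3/3-N/12+MNe^Tb$, where the first two terms equal $\int_0^Nv$. By (1), the objective is

$$\gamma-\int_0^N r^Tu\,dt-\int_0^N(\pi+Me)^T(b-Du)\,dt .$$

Both integrals are nonnegative, and both vanish for a faithful control. If their sum is at most $\varepsilon$, then $0\le tb-DU(t)\le\varepsilon e$, and hence $SU(t)\le\sigma+\varepsilon e$. Now apply Theorem 2.4(iv). *Q.E.D.*

### 3.2 The von Neumann Model of Economic Expansion

Consider a feasibility problem on $[0,T]$, with rational data of arbitrary sign and $J$ variables:

$$Hu(t)+GU(t)\le a+td,\qquad 0\le u(t)\le e.\tag{3}$$

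Variables confined to other rational intervals can be rescaled to this form. A terminal condition $f^TU(T)\ge\gamma_0$ can also be included, because it is equivalent to $f^TU(t)\ge\gamma_0-\|f\|_1(T-t)$ for all $t$.

**Lemma 3.1.** *From (3) one can construct, in polynomial time, a von Neumann economy and a rational $\gamma$ such that $V\le\gamma$, with equality if (3) is feasible. If $V\ge\gamma-\varepsilon$, then some $u$ with $0\le u\le e$ violates each row of (3) by at most $\Lambda\varepsilon$ in the $L^1$ norm. When only $a$ varies, within a given bounded set, only the endowment varies.*

**Proof:** The processes are $u,\bar u\in\mathbf R^J$ and three scalars $v_0,v_1,v_2$. Let $Y(t)=\int_0^tv_2$ and $M'=T(J+T+2)+1$. The constraints are

$$u+\bar u\le(1+Y)e,\qquad v_0+M'v_2\le1+Y,\qquad v_1\le1+Y+\int_0^tv_0,$$

$$H^+u+H^-\bar u+Mv_1e\le(a+H^-e+Me)+Ye+\int_0^t\big[G^-u+G^+\bar u+(d-G^+e+Me)v_0\big].$$

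For large $M$, all coefficients are nonnegative and the endowment is positive. Every process uses some good, and $v_2$ produces every good. Since $M'\ge2T$, we have $\nu:=Y(T)\le(1+\nu)/2$. So $\nu\le1$, and all intensities are at most $2T+2$.

The objective is $\int_0^T(e^Tu+e^T\bar u+v_0+v_1)\,dt$, and $\gamma=(J+2)T+T^2/2$. If

$$\bar u=e-u,\qquad v_0=1,\qquad v_1=1+t,\qquad v_2=0,\tag{4}$$

then the objective equals $\gamma$, and the last block of constraints is exactly the system $Hu+GU\le a+td$.

For any feasible control, the three terms of

$$\zeta=e^T\big((1+\nu)e-u-\bar u\big)+\big(1+\nu-v_0-M'v_2\big)+\big(1+t+(T+1)\nu-v_1\big)$$

are nonnegative. Integration shows that the objective equals $\gamma-\nu-\int_0^T\zeta$. Thus $V\le\gamma$. If the objective is at least $\gamma-\varepsilon$, then each equation in (4) holds up to $\Lambda\varepsilon$ in $L^1$. The control $\min\{u,e\}$ then has the stated property. *Q.E.D.*

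**Theorem 3.2.** *A scheduled model can be represented by a von Neumann economy.*

**Proof:** Apply Lemma 3.1 to the following system, in variables $0\le u\le e$ and $|w|\le N\|g\|_1$:

$$Du=b,\qquad SU\le\sigma,\qquad w=g^TU,\qquad\int_0^N\big((c+Ng)^Tu-w\big)dt\ge\int_0^Nv\,dt .$$

When $w=g^TU$, the left side of the last condition equals $\int c(t)^Tu$, by integration by parts. So a faithful control is feasible.

Suppose each row is violated by at most $\Lambda\varepsilon$ in $L^1$. Then $\|DU-tb\|_\infty\le\Lambda\varepsilon$. By (2), $SU\le\sigma+\Lambda\sqrt\varepsilon\,e$ and $\int c(t)^Tu\ge\int v-\Lambda\sqrt\varepsilon$. Identity (1) now gives $\int r^Tu\le\Lambda\sqrt\varepsilon$, and Theorem 2.4(iv) applies. *Q.E.D.*

### 3.3 Fluid Networks

**Theorem 3.3.** *A scheduled model can be represented by a two-layer fluid network.*

**Proof:** Holding costs value a unit of service at zero at the terminal time, so we first taper the objective. Let $m=N-\frac12$ and $\hat c=c(m)$. Let $\tilde c,\tilde\pi,\tilde r,\tilde v$ agree with $c(\cdot),\pi,r,v$ on $[0,m]$. On $[m,N]$, let each equal $2(N-t)$ times its value at $m$. Identity (1) still holds, $\tilde r\ge\bar r$, and $\tilde r^Tu=0$ for a faithful control. Integration by parts gives

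$$-\int_0^N\tilde c^Tu\,dt=\int_0^m(g+2\hat c)^TU\,dt-\int_0^N2\hat c^TU\,dt.\tag{5}$$

The first layer has one station for each $u_i$, with maximal rate $1$, initial content $N$ and no arrivals. Its contents are $Ne-U\ge0$.

Now consider a function $X(t)=X(0)+KU(t)-\mu t$ with $X(0)\ge0$, $K\ge0$ and $\mu\ge0$. We associate with it a second-layer station with initial content $X(0)$, inflow $Ku$, external arrival rate $1$ and maximal rate $\mu+1$. Its content is $X$ plus the cumulative unused capacity. Hence $q\ge X^+$. Equality can be achieved if $X\ge0$ throughout, or if $X$ is decreasing.

Use one such station for each component of

$$X^1=DU-tb,\qquad X^2=\sigma-SU+M_0X^1_1e,\qquad X^3=\sigma_0+(g+2\hat c)^TU+M_0X^1_1-\mu_0t .$$

Choose the constants in this order:

- $M_0$ so that all coefficients of $U$ are nonnegative, which is possible because $D>0$;
- $\mu_0>\|g+2\hat c\|_1+M_0\|D_1\|_1$, so that $X^3$ is decreasing;
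- $\sigma_0>0$ so that $X^3(m)=0$ whenever $u(t)\in F_j$ on every $(j-1,j)$.

By Theorem 2.4(i), $\sigma_0$ is given by sums of $m_j$ and $m_j^2$, which have closed forms. Rescaling the unit of fluid in the second layer makes the routing fractions of each station sum to at most one.

Consider the cost

$$\mathcal C=\int_0^N\Big[Me^T(2q^1-X^1)+e^T(q^2-X^2)+q^3-2\hat c^TU\Big]dt .$$

For large $M$, the coefficients of $U$ in the integrand are negative. So $\mathcal C$ differs by a computable constant from a holding cost with $h\ge0$.

We have $2q^1-X^1\ge|X^1|$, $q^2-X^2\ge(X^2)^-$ and $\int_0^Nq^3\ge\int_0^mX^3$. Since $\tilde\pi(N)=0$ and $X^1(0)=0$,

$$\Big|\int_0^N\tilde\pi^T(Du-b)\,dt\Big|=\Big|\int_0^N(\tilde\pi')^TX^1\,dt\Big|\le\Lambda\int_0^N\|X^1\|_1\,dt .$$

Take $M\ge M_0+\Lambda+1$. Combining these bounds with (5) and (1), we get

$$\mathcal C\ge\mathcal C_0+\int_0^N\Big[\tilde r^Tu+\|X^1\|_1+\|(X^2)^-\|_1\Big]dt,\qquad \mathcal C_0=\sigma_0m-\frac{\mu_0m^2}2-\int_0^N\tilde v\,dt .$$

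A faithful control, with $q=X^+$ at every second-layer station, has cost $\mathcal C_0$. If $\mathcal C\le\mathcal C_0+\varepsilon$, then (2) gives the hypotheses of Theorem 2.4(iv) with $\Lambda\sqrt\varepsilon$ in place of $\varepsilon$. The number $\mathcal C_0$ is computable in polynomial time, and it determines $\gamma$. *Q.E.D.*

## 4 Proofs of Main Theorems

### 4.1 The Parametric Clock

**Proof of Theorem 2.4:** Let $z_0=\frac12$. For $i=1,\dots,n$, impose

$$\ell_i:=z_i-\tfrac12z_{i-1}\ge0,\qquad\ell_i':=1-\tfrac12z_{i-1}-z_i\ge0 .$$

Call $z$ a *corner* if one of $\ell_i,\ell_i'$ vanishes for each $i$. Every solution is a convex combination of corners. Indeed, write $z_i=(1-p_i)\frac12z_{i-1}+p_i(1-\frac12z_{i-1})$, and choose the second alternative independently with probability $p_i$. By induction on $i$, the resulting random corner has mean $z$.

At the corners, $z_i$ runs through the odd multiples of $2^{-i-1}$ in $(0,1)$. Hence $Nz_n$ takes each value $m_j$ at exactly one corner. Also $\ell_i+\ell_i'=1-z_{i-1}\ge2^{-i}$ at every corner.

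Both alternatives give $z_i^2=z_i-\frac12z_{i-1}+\frac14z_{i-1}^2$. Define affine functions of $z$ by

$$y_0=\tfrac14,\qquad y_i=z_i-\tfrac12z_{i-1}+\tfrac14y_{i-1}.$$

Then $y_n=z_n^2$ at every corner. We take the objective $2tNz_n-N^2y_n$. At corner $j$ it equals $t^2-(t-m_j)^2$. So corner $j$ is the unique optimal $z$ when $t\in(j-1,j)$.

Add variables $\beta_i\in[0,1]$ with $\beta_i\le2^i\ell_i$ and $1-\beta_i\le2^i\ell_i'$. At a corner these constraints are feasible, and they force $\beta$ to be the Boolean vector of alternatives. A circuit of polynomial size computes $j$, and then $P_j$, from $\beta$. Write each NAND gate, with inputs $p,p'$ and output $o\in[0,1]$, as

$$o\ge1-p,\qquad o\ge1-p',\qquad o\le2-p-p'.$$

These inequalities force the correct output when the inputs are Boolean.

We keep two warehouses and two copies of each process. The odd copy draws its inputs from warehouse 1 and delivers its outputs to warehouse 2. The even copy does the reverse. Let the circuit output $1$ for a copy exactly when the process lies in $P_j$ and the copy has the parity of $j$. Give each copy a nonnegative intensity that is at most this output, and require the intensities to sum to one. Let $Su$ be the net rate of withdrawal from the two warehouses, and let $\sigma=(\tilde\omega,0)$.

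To reach standard form, add slack variables scaled to lie in $[0,1]$. Give each variable a complement that sums with it to one, so that constants can be written as linear forms. Then add a large multiple of the sum of the complement equations to every equation. The resulting system $Du=b$ is equivalent and has positive coefficients. This proves (i). The intensities occurring in $F_j$ are exactly the probability vectors supported on $P_j$, in the appropriate copy.

For (ii), choose an optimal dual solution of polynomial size at each integer $t$, and interpolate linearly. The interpolant is dual feasible. It is optimal because $v$ is affine on $[j-1,j]$.

For (iii), use the intensities $\lambda^j$ throughout period $j$. The stocks are nonnegative at integer times and affine in between.

For (iv), note first that $\bar r\le r$ because $r$ is affine and nonnegative on each period. We may assume $\varepsilon<\frac14$, since any choice of intensities is a $2$-plan. Let $Z_j=\{i\mid r_i(m_j)>0\}$. These entries of $r(m_j)$ are at least $1/\Lambda$, and complementary slackness gives

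$$F_j=\{u\in\Omega\mid u_i=0\text{ for } i\in Z_j\}.$$

Let $u^j=U(j)-U(j-1)\ge0$. Then $\|Du^j-b\|_\infty\le2\varepsilon$. For $i\in Z_j$, separate the times within $\sqrt\varepsilon$ of an integer from the others. This gives $u^j_i\le(2R+\Lambda)\sqrt\varepsilon$, which also holds when $\varepsilon=0$. By Lemma A.1, $u^j$ is within $\Lambda R\sqrt\varepsilon$ of a point of $F_j$.

Let $\lambda^j$ be the intensities of that point. With these intensities, all stocks at integer times are at least $-\delta$, where $\delta=\Lambda R\sqrt\varepsilon$. Let $w^j$ be the content, after period $j$, of the warehouse drawn on in that period. With $w^0=0$, we have

$$w^1=\tilde\omega-\tilde A\lambda^1,\qquad w^{j+1}=w^{j-1}+\tilde B\lambda^j-\tilde A\lambda^{j+1}.$$

Thus $e^Tw^j=0$. Together with $w^j\ge-\delta e$, this gives $\|w^j\|_1\le2k\delta$. So the $\lambda^j$ form a $4k\delta$-plan. *Q.E.D.*

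### 4.2 Computation in Scheduled Models

**Lemma 4.1.** *From a quantified Boolean formula one can construct, in polynomial time, a scheduled model with five goods. It has a plan if the formula is true, and no $(1/N)$-plan if the formula is false.*

**Proof:** Take the permutations $\pi_j$ of Lemma A.2, padded with identities to length $N-1$. There is one process for each ordered pair of goods, turning the first into the second. The endowment is one unit of good 1. In period $j<N$, the available processes are $i\to\pi_j(i)$. In period $N$, only $1\to1$ is available.

For $j<N$, the vector $\tilde B\lambda^j$ is $\tilde A\lambda^j$ permuted by $\pi_j$. If the composition is the identity, a plan exists. In any $\delta$-plan, $\tilde A\lambda^N$ is within $N\delta$ of the image of $\tilde\omega$ under the composition, because permutations preserve the $l_1$-norm. If the composition is a 5-cycle, this distance is $2$. *Q.E.D.*

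For the exact problems we store a whole tape in the digits of one real number. Consider a queue machine whose states and symbols lie in $\{0,\dots,m-1\}$. An *instruction* $(q,s,q',w)$ applies in state $q$ when the front symbol is $s$. It deletes that symbol, appends the word $w$ of length one or two, and enters state $q'$. A *rule* is a nonempty set of instructions with distinct pairs $(q,s)$ and with words of a common length. The machine is given one rule for each step, and it is stuck if no instruction of that rule applies.

**Lemma 4.2.** *For each $m$ there are matrices $\tilde A,\tilde B$ with six goods, a set of processes for each rule, a further set $P_{\rm end}$, and a computable endowment for each configuration with nonempty queue, such that the following hold.*

*(i) For an infinite sequence of rules, an infinite plan exists if and only if the machine is never stuck.*

*(ii) For $N-1$ rules followed by $P_{\rm end}$, a plan exists if and only if the machine performs $N-1$ steps and ends in state $0$ with an all-zero queue.*

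**Proof:** Let $\theta<1/(2m)$ be a small positive rational. Constants in $O(\cdot)$ depend only on $m$. Encode state $q$ and queue $s_0\dots s_{\ell-1}$ by

$$x=mq+\sum_{i<\ell}s_i\theta^i,\qquad\xi=\theta^\ell .$$

An instruction $\iota=(q,s,q',w)$ acts by

$$x'=\theta^{-1}(x+\alpha+\beta\xi),\qquad\xi'=\kappa\xi,$$

where $\alpha=\theta mq'-mq-s$, $\beta=\sum_iw_i\theta^i\in[0,m]$ and $\kappa=\theta^{|w|-1}$.

Lift the configuration to $p=(x,\xi,y,z,\eta)=(x,\xi,x^2,x\xi,\xi^2)$. Expand $x'^2$, $x'\xi'$ and $\xi'^2$, and replace the quadratic monomials by $y,z,\eta$. This defines an affine map $T_\iota$ of $\mathbf R^5$. For an arbitrary point of $\mathbf R^5$, define the *defects*

$$f_1=y-x^2,\qquad f_2=z-x\xi,\qquad f_3=\eta-\xi^2 .$$

Under $T_\iota$ they become

$$f_1'=\theta^{-2}(f_1+2\beta f_2+\beta^2f_3),\qquad f_2'=\theta^{-1}\kappa(f_2+\beta f_3),\qquad f_3'=\kappa^2f_3.\tag{6}$$

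Let $Q_\iota$ be the box

$$0\le x-mq-s\le2m\theta,\qquad0\le\xi,\eta\le\theta,\qquad0\le y\le m^4,\qquad0\le z\le m^2\theta .$$

It contains a lifted configuration exactly when $\iota$ applies to that configuration. On $Q_\iota$ we have $x'=O(1)$ and $f_2,f_3=O(\theta)$.

Choose an injective rational affine map $\phi:\mathbf R^5\to\mathbf R^6$ that sends all the boxes and their images to probability vectors. Each vertex $p$ of $Q_\iota$ gives a process with input $\phi(p)$ and output $\phi(T_\iota p)$. A rule makes available the processes of its instructions. The processes in $P_{\rm end}$ reproduce their inputs, which are the images under $\phi$ of the four vertices of $\{x=y=z=0,\ 0\le\xi,\eta\le\theta\}$. The endowment is $\phi$ of the lifted initial configuration. A run of the machine clearly gives a plan, in both (i) and (ii).

Conversely, one period of a plan has the form

$$p=\sum_\iota\lambda_\iota p_\iota,\qquad p'=\sum_\iota\lambda_\iota T_\iota p_\iota,\qquad p_\iota\in Q_\iota,$$

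where $\iota$ ranges over a rule and $\lambda$ is a probability vector. Since $\kappa$ is constant within a rule, $f_3(p)=0$ in every period. Write $\mathrm E$ for the mean under $\lambda$, and let $\Delta=\sum_{\iota<\iota'}\lambda_\iota\lambda_{\iota'}$. Recall that

$$\mathrm{Cov}(F,G)=\sum_{\iota<\iota'}\lambda_\iota\lambda_{\iota'}(F_\iota-F_{\iota'})(G_\iota-G_{\iota'}).$$

Distinct instructions of a rule have values of $x$ at least $1-2m\theta$ apart. Therefore

$$
\begin{aligned}
\mathrm Ef_1(p_\iota)&=f_1(p)-\mathrm{Var}(x)\le f_1(p)-(1-O(\theta))\Delta,\\
\mathrm Ef_2(p_\iota)&=f_2(p)-\mathrm{Cov}(x,\xi)=f_2(p)+O(\theta)\Delta,\\
\mathrm Ef_3(p_\iota)&=-\mathrm{Var}(\xi)=O(\theta)\Delta .
\end{aligned}
$$

The covariances of $\beta$ and $\beta^2$ with $f_2(p_\iota)$ and $f_3(p_\iota)$ are $O(\theta)\Delta$. Mixing the outputs adds $\mathrm{Var}(x')=O(1)\Delta$ to $f_1'$, and $\mathrm{Cov}(x',\xi')=O(\theta)\Delta$ to $f_2'$. So (6) gives

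$$f_1(p')\le\theta^{-2}\big(f_1(p)+2m|f_2(p)|-(1-O(\theta))\Delta\big),\qquad|f_2(p')|\le\theta^{-1}|f_2(p)|+O(1)\Delta .$$

Put $\Psi=f_1+4m|f_2|$. If $\theta$ is small enough in terms of $m$, then

$$\Psi(p')\le\theta^{-2}\big(\Psi(p)-\Delta/2\big).$$

Initially $\Psi=0$. If $\Delta>0$ in some period, then $\Psi$ is negative from then on, and its absolute value grows geometrically. This is impossible in (i), because the boxes are bounded. It is impossible in (ii), because $\Psi=0$ on the inputs of $P_{\rm end}$.

Hence each period uses a single instruction. By induction, the plan follows the run of the machine. In (ii), the final condition $x=0$ says that the state and all symbols are zero. *Q.E.D.*

### 4.3 Infinitely Many Periods in Unit Time

The next lemma gives a variant of Fuller's problem in which the data, the switching times and the optimal cost are all rational.

**Lemma 4.3.** *Let $\rho=1/41$ and $\beta=200/441$. There are rationals $x_1,x_1',J^*$ such that the conditions*

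$$x''=w,\quad|w|\le1,\quad|x(s)|\le\beta s^2\ \ (0\le s\le1),\quad x(1)=x_1,\quad x'(1)=x_1',\quad\int_0^1|x|\,ds\le J^*$$

*have exactly one solution. It has $w=(-1)^k$ almost everywhere on $(\rho^{k+1},\rho^k)$, for $k=0,1,\dots$.*

**Proof:** On $[\rho,1]$, let

$$x^*(s)=\frac{s^2}2-\frac s{21}+\frac1{1682}=\frac12\Big(s-\frac7{87}\Big)\Big(s-\frac3{203}\Big).$$

Direct substitution gives $x^*(\rho)=-\rho^2x^*(1)$ and $x^{*\prime}(\rho)=-\rho x^{*\prime}(1)$. So the relation $x^*(\rho s)=-\rho^2x^*(s)$ extends $x^*$ to a $C^1$ function on $[0,1]$. Its second derivative $w^*$ is the control in the statement.

On $[\rho,1]$, the function $x^*$ is negative before $s_0=7/87$ and positive after it. Moreover,

$$x^*(s)+\beta s^2=\frac{841}{882}(s-s_*)^2,\qquad s_*=\frac{21}{841}\in(\rho,s_0).$$

The ratio $x^*/s^2$ is convex in $1/s$, so on $[\rho,1]$ it is at most $x^*(1)=-x^*(\rho)/\rho^2\le\beta$. Thus $|x^*|\le\beta s^2$ on $[0,1]$. Take $x_1=x^*(1)$, $x_1'=x^{*\prime}(1)$ and

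$$J^*=\int_0^1|x^*|\,ds=\frac1{1-\rho^3}\int_\rho^1|x^*|\,ds,$$

which is rational.

To prove uniqueness we construct a dual solution. Let $s_c=(1+\rho^2)/(1+\rho)=841/861$. We have

$$I:=\int_\rho^1(s-s_c)\,\mathrm{sign}\,x^*\,ds=(1-s_0)\Big(\frac{1+s_0}2-s_c\Big)+(s_0-\rho)\Big(s_c-\frac{s_0+\rho}2\Big)\in(-0.35,-0.34).$$

Put $\kappa=-I/(s_c-s_*)\in(0.35,0.38)$. Let $\mu$ be the measure $\mathrm{sign}(x^*)\,ds-\kappa\,\delta_{s_*}$ on $[\rho,1]$, where $\delta_{s_*}$ is a unit point mass. Then $\int(s-s_c)\,d\mu=0$.

Let $p$ solve $p''=\mu$ with $p(\rho)=p(1)=0$. Then

$$(1-\rho)p'(1)=\int(s-\rho)\,d\mu,\qquad(1-\rho)p'(\rho)=-\int(1-s)\,d\mu .$$

The choice of $\kappa$ therefore gives $p'(\rho)=-\rho p'(1)$. The total mass of $\mu$ is $1+\rho-2s_0-\kappa>0$, and it equals $(1+\rho)p'(1)$. Hence $p'(\rho)<0$. Since $p$ is concave on $[\rho,s_0]$ and convex on $[s_0,1]$, it follows that $p<0$ on $(\rho,1)$.

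Extend $p$ by $p(\rho s)=-\rho^2p(s)$. Then $p(0)=p'(0)=0$, $w^*=-\mathrm{sign}\,p$ almost everywhere, and

$$p''=\mathrm{sign}(x^*)\,ds-\kappa\sum_{k\ge0}(-\rho)^k\delta_{s_*\rho^k}.$$

Let $(x,w)$ be any solution, and put $y=x-x^*$. Since $y(1)=y'(1)=0$, two integrations by parts give

$$\int_0^1\mathrm{sign}(x^*)\,y\,ds=\int_0^1p\,(w-w^*)\,ds+\kappa\sum_{k\ge0}(-\rho)^ky(s_*\rho^k).$$

At $s=s_*\rho^k$ we have $x^*=-(-1)^k\beta s^2$, so every term of the sum is nonnegative. Therefore

$$0\ge\int_0^1|x|-\int_0^1|x^*|\ge\int_0^1\mathrm{sign}(x^*)\,y\ge\int_0^1(pw+|p|).$$

The last integrand is nonnegative, and $p\ne0$ almost everywhere. Hence $w=w^*$ almost everywhere. *Q.E.D.*

### 4.4 Completion of the Proofs

**Proof of Theorem 2.1:** A queue machine can simulate a fixed universal Turing machine by cycling the tape through the queue and lengthening it on each pass. It writes one or two symbols per step. Introduce a padding symbol which, when read, leaves the state unchanged and is written twice. Padding the shorter words then gives a single rule with words of length two.

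Give this rule no instruction for the halting state, and use it in every period. By Lemma 4.2(i), we obtain fixed matrices $\tilde A,\tilde B$ for which it is undecidable whether a given $\tilde\omega$ admits an infinite plan. We keep only the processes of this rule.

On $0\le t\le1$, impose the conditions of Lemma 4.3 with $s=1-t$. Add intensity vectors $\lambda(t),\lambda'(t)\ge0$ satisfying

$$e^T\lambda=\frac{1+w}2,\qquad e^T\lambda'=\frac{1-w}2,$$

$$(1-\rho)\tilde\omega+\int_0^t(\rho\tilde B\lambda'-\tilde A\lambda)\ge0,\qquad\int_0^t(\rho\tilde B\lambda-\tilde A\lambda')\ge0 .$$

This system has the form (3). Indeed, $x$, $x'$ and $s^2$ are bounded variables, each equal to its initial value plus an integral of other variables. The cost condition is a terminal condition on a variable $\chi\in[0,1]$ with $\chi\ge\pm x$. Only the right-hand side depends on $\tilde\omega$, and it stays in a bounded set.

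By Lemma 4.3, time is divided into periods $j=1,2,\dots$ of length $(1-\rho)\rho^{j-1}$. Only $\lambda$ operates in odd periods, and only $\lambda'$ in even periods, each with total intensity one.

The two stock vectors above are the warehouses. By induction, the warehouse drawn on in period $j$ begins that period with total content $(1-\rho)\rho^{j-1}$ and ends it with total content zero. Since its stocks are nonnegative, it ends empty. So the average intensities $\lambda^j$ over the periods satisfy

$$\tilde A\lambda^1=\tilde\omega,\qquad\tilde A\lambda^{j+1}=\tilde B\lambda^j .$$

Conversely, an infinite plan gives a solution with constant intensities in each period.

Thus the system is feasible exactly when an infinite plan exists. Lemma 3.1 turns it into a fixed von Neumann economy with a fixed threshold $\gamma$, in which only the endowment varies. *Q.E.D.*

**Proof of Theorem 2.2:** The upper bound is Lemma 2.1. For the lower bound, represent the model of Lemma 4.1 by Theorem 3.1, 3.2 or 3.3, and take $\varepsilon=(N\Lambda)^{-4}$. A true formula gives $V=\gamma$. A false formula gives $V<\gamma-\varepsilon$, since otherwise there would be a $(1/N)$-plan. *Q.E.D.*

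**Proof of Theorem 2.3:** For each number of pieces, the existence of a feasible piecewise constant control with objective at least $\gamma$ is a first-order statement over the reals, and so is decidable. By Lemma A.3, this gives a procedure that halts exactly when $V\ge\gamma$. Lemma 2.1 gives a procedure that halts exactly when $V<\gamma$. Running both decides the problem.

For hardness, fix a one-tape Turing machine for an EXP-complete language, with running time at most $\tau=2^{\mathrm{poly}}$. Record the head and its state in the tape symbols, and let $0$ be the blank. Each new symbol is then a fixed function of three adjacent old symbols. Let $W$ be the input length plus $6\tau$. Starting from the queue $0$, use the following rules.

1. For $W-1$ steps, lengthen the queue.
2. For $W$ steps, overwrite it with the initial tape, with the input in the middle.
3. For $\tau W$ steps, remember the last two symbols read and apply the local function. Each pass computes the next tape, displaced by one cell, and the margins remain blank.
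4. In one further pass, write zeros and record whether the machine has accepted.
5. Enter state $0$ if it has accepted and state $1$ otherwise. Keep writing zeros until step $N-1$, where $N$ is a power of two.

The number $m$ of states and symbols is fixed. The rule for step $j$ is computable in polynomial time from $j$ and the input. By Lemma 4.2(ii), we obtain a scheduled model with six goods that has a plan exactly when the input is accepted. Theorems 3.1 and 3.3 complete the reduction. *Q.E.D.*

## References

[1] E. J. Anderson and P. Nash (1987). *Linear Programming in Infinite-Dimensional Spaces*, Wiley.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi (2019). "On the complexity of value iteration," *Proc. ICALP*.

[3] D. A. Barrington (1989). "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. System Sci.* **38**, 150–164.

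[4] R. Bellman (1953). "Bottleneck problems and dynamic programming," *Proc. Nat. Acad. Sci.* **39**, 947–951.

[5] A. Ben-Tal and A. Nemirovski (2001). "On polyhedral approximations of the second-order cone," *Math. Oper. Res.* **26**, 193–205.

[6] L. Boveroux, M. Carvalho, A. Lodi and Q. Louveaux (2026). "On the complexity of linear programs with parametric constraint matrices," arXiv:2610.20422.

[7] J.-Y. Cai and M. Furst (1991). "PSPACE survives constant-width bottlenecks," *Int. J. Found. Comput. Sci.* **2**, 67–76.

[8] Y. Disser and M. Skutella (2015). "The simplex algorithm is NP-mighty," *Proc. SODA*.

[9] J. Fearnley and R. Savani (2015). "The complexity of the simplex method," *Proc. STOC*.

[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell (2018). "On the decidability of reachability in linear time-invariant systems," arXiv:1802.06575.

[11] L. Fleischer and J. Sethuraman (2005). "Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions," *Math. Oper. Res.* **30**, 916–938.

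[12] A. T. Fuller (1960). "Relay control systems optimized for various performance criteria," *Proc. First IFAC Congress*.

[13] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi (2013). "Large shadows from sparse inequalities," arXiv:1308.2495.

[14] D. Monniaux (2026). "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146.

[15] B. Klinz and G. J. Woeginger (2004). "Minimum-cost dynamic flows: the series-parallel case," *Networks* **43**, 153–162.

[16] T. Matsui (1996). "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.* **9**, 113–119.

[17] K. G. Murty (1980). "Computational complexity of parametric linear programming," *Math. Programming* **19**, 213–219.

[18] A. Nemirovski (1997). "The long-step method of analytic centers for fractional problems," *Math. Programming* **77**, 191–224.

[19] C. H. Papadimitriou and J. N. Tsitsiklis (1999). "The complexity of optimal queuing network control," *Math. Oper. Res.* **24**, 293–305.

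[20] M. C. Pullan (1995). "Forms of optimal solutions for separated continuous linear programs," *SIAM J. Control Optim.* **33**, 1952–1977.

[21] A. Schrijver (1986). *Theory of Linear and Integer Programming*, Wiley.

[22] E. Shindin and G. Weiss (2017). "A simplex-type algorithm for continuous linear programs with constant coefficients," arXiv:1705.04959.

[23] K. C. Tan and R. M. Freund (1991). "Newton's method for the general parametric center problem with applications," Sloan W.P. 3267-91-MS, M.I.T.

[24] G. Weiss (2008). "A simplex based algorithm to solve separated continuous linear programs," *Math. Programming* **115**, 151–198.

[25] Y. Ye (1995). "On the von Neumann economic growth problem," *Math. Oper. Res.* **20**, 617–633.

## A Appendix

We use three known results.

**Lemma A.1 (Hoffman's bound; [21], Chapter 10).** *Suppose a rational system of linear inequalities of size $L$ is feasible. A point that violates each inequality by at most $\varepsilon$ is within $2^{\mathrm{poly}(L)}\varepsilon$ of a solution.*

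**Lemma A.2 ([3,7]).** *From a quantified Boolean formula with $\ell$ quantifiers one can construct, in polynomial time, a circuit that computes permutations $\pi_j$ of $\{1,\dots,5\}$ for $j=1,\dots,4^\ell$. Their composition, in this order, is the identity if the formula is true and a 5-cycle if it is false.*

This is Barrington's commutator construction applied to the evaluation tree of the formula. The permutation $\pi_j$ is found by descending the tree according to the base-4 digits of $j-1$.

**Lemma A.3 ([20]).** *A feasible separated program with bounded controls, constant capacities, affine stock bounds and an objective affine in time has an optimal control that is piecewise constant with finitely many pieces.*
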